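\documentclass[aps,prx,reprint,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\begin{document}

\title{Dephasing as Erasure in Driven, Weakly Damped Qubit Lattices: Applications to the Classical Simulation of Quantum Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

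\begin{abstract}
Quantum reservoir computing (QRC) aims to turn the large state space of interacting qubits into features of a time series. Pure dephasing, combined with amplitude damping, has been proposed as a resource for this purpose. In this work, we determine what it does to a large reservoir when the damping is weak. We consider a lattice of any fixed dimension with bounded finite-range interactions and any fixed positive dephasing rate. We assume that every qubit is driven regularly, that no interaction term flips exactly one qubit, as in XYZ models, and that all other noise is local and below a size-independent threshold. We prove that the evolution over a size-independent time is then exactly a random erasure. Blocks of qubits are independently replaced by maximally mixed states with probability close to one, and each island of surviving blocks undergoes its own entanglement-breaking channel. The interactions may be arbitrarily strong compared with the dephasing. It follows that the reservoir forgets at a size-independent rate and retains no entanglement with its past beyond a constant time. Its output can be sampled classically in polynomial time, after a constant time for product initial states and after a logarithmic washout for all initial states.
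\end{abstract}
\maketitle

\section{Introduction}

Reservoir computing processes a time series by feeding it into a fixed dynamical system and fitting a linear readout to the response~\cite{jaeger}. For the fit to be meaningful, the system must forget its initial state and its remote inputs. These requirements are known as the echo state property (ESP) and the fading memory property (FMP).

Quantum reservoir computing (QRC), introduced by Fujii and Nakajima~\cite{fujii}, uses interacting qubits as the dynamical system. The hope is that a large reservoir generates features that a classical computer cannot reproduce. In Hamiltonian encoding, the input modulates local fields while noise acts continuously~\cite{sannia}. The noise supplies the forgetting, so one needs to know whether the same noise also removes the quantum advantage.

Different kinds of noise play different roles. Mart\'inez-Pe\~na and Ortega showed that contractive unital dynamics yields a constant filter~\cite{mpo}, and Sannia et al.\ obtained useful reservoirs from amplitude damping~\cite{sannia}. Baumann et al.\ bounded the memory of reservoirs under depolarizing noise and observed that their bound fails for pure dephasing~\cite{baumann}. Song et al.\ recently proved that pure dephasing and nonzero driving fields give the ESP and the FMP for every finite XYZ reservoir~\cite{song}. In several of their optimized settings, the damping rate is two orders of magnitude below the dephasing rate. However, their criterion is algebraic and does not describe the reservoir as the number of qubits grows.

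Results on noisy computation leave this regime open. Aharonov used percolation to show that strong noise breaks a circuit into small clusters~\cite{aharonov}. Trivedi and Cirac gave a classical sampler in continuous time when the noise rate exceeds a threshold set by the interactions~\cite{trivedi}. For weak noise, Rajakumar et al.\ applied percolation to commuting circuits~\cite{rajakumar}. Closest to this work, Nelson et al.\ obtained a polynomial-time sampler for local noisy circuits beyond a critical depth, using a polymer expansion controlled by hypercontractivity of the noise layers~\cite{nelson}. Pure dephasing is not hypercontractive, since it fixes every diagonal operator. Indeed, Ben-Or et al.\ showed that both dephasing and amplitude damping permit long quantum computations~\cite{refrigerator}. Hypocoercivity and related methods show that a Hamiltonian can make degenerate noise mixing~\cite{villani,fang,laracuente}. Mixing alone does not provide a sampler, and its stability under additional noise is a separate problem~\cite{stable}.

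Here we prove an exact structure theorem for driven lattices with dephasing. The assumptions are bounded finite-range interactions without conditional single flips, a persistent drive on each qubit, and sufficiently weak additional noise. They cover the reservoir of Ref.~\cite{song} for persistent inputs and weak damping. After a time independent of the system size, the channel equals a mixture in which almost all blocks of qubits are erased independently. Thus an arbitrarily small dephasing rate produces, on larger scales, the percolation picture associated with strong noise. To our knowledge, such a representation of general interacting dynamics was not known even for weak depolarizing noise, to which the proof also applies. Uniform forgetting, the loss of quantum memory, and efficient classical sampling all follow from it.

We define the model in Sec.~\ref{sec:model} and present the representation in Sec.~\ref{sec:erasure}. Sections~\ref{sec:memory} and~\ref{sec:simulation} apply it to memory and to classical simulation, and Sec.~\ref{sec:conclusion} discusses its scope. All proofs are collected in Appendix~\ref{app:proofs}.

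\section{Driven QRC with dephasing}
\label{sec:model}

\subsection{Quantum reservoir}

The qubits occupy a set $\Lambda\subset\mathbb Z^d$ of $N$ sites, with distances measured in the maximum norm. Fix an integer $r\ge1$. A \emph{cell} is a nonempty set $\xi\subseteq\Lambda$ of diameter at most $r$. It contains at most $\kappa=(r+1)^d$ sites. The weight $|P|$ of a Pauli string $P$ is the size of its support. Its \emph{flip set} is the set of sites where it equals $X$ or $Y$.

The state obeys $\dot\rho=L(t)\rho$, where
\begin{equation}
\begin{aligned}
L(t)\rho={}&-i[H(t),\rho]+\sum_j\gamma_j(t)(Z_j\rho Z_j-\rho)\\
&+\sum_\xi K_\xi(t)\rho .
\end{aligned}
\label{eq:model}
\end{equation}
All coefficients are measurable in $t$. The channel that evolves the state across a time interval is called its propagator.

\begin{definition}[Admissible dynamics]\label{def:adm}
Let $J,\gamma,s>0$ and $\delta\ge0$. Equation~\eqref{eq:model} is \emph{admissible} if the following conditions hold.
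\begin{enumerate}
\item[(i)] \emph{Bounded local terms.} We have $H(t)=\sum_Qh_Q(t)Q$, where $Q$ runs over Pauli strings supported on cells and $h_Q(t)\in[-J,J]$. Moreover, $\gamma\le\gamma_j(t)\le J$.
\item[(ii)] \emph{No conditional single flips.} The only strings in $H$ with flip set $\{j\}$ are $X_j$ and $Y_j$. Their coefficients form the drive $\mathbf h_j=(h_j^x,h_j^y)$.
\item[(iii)] \emph{Persistent drive.} For every site $j$, every time interval of length one contains a subinterval $[t_1,t_2]$ with $\bigl|\int_{t_1}^{t_2}\mathbf h_j\,\mathrm dt\bigr|\ge s$.
\item[(iv)] \emph{Weak additional noise.} Each $K_\xi(t)$ is a Lindblad generator on $\xi$ whose norm, induced by the Hilbert--Schmidt norm, is at most $\delta$.
\end{enumerate}
\end{definition}

The ratio $J/\gamma$ may be arbitrarily large. Condition (ii) allows all diagonal interactions and all XYZ couplings. The observation that XYZ couplings never flip exactly one qubit is also the basis of Ref.~\cite[Proposition~III.11]{song}. Amplitude damping at rate $\gamma_{\mathrm{ad}}$ satisfies (iv) with $\delta=\sqrt2\,\gamma_{\mathrm{ad}}$.

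Throughout, a \emph{constant} depends only on $d,r,J,\gamma,s$. The symbol $C$ denotes a constant that may change between occurrences.

\subsection{Input layer and readout}

The input may enter any coefficient in Eq.~\eqref{eq:model}. In the XX chain of Ref.~\cite{song}, a bounded scalar input $u[n]$ sets $h_j^x=\pm\alpha_{\mathrm{in}}u[n]$ during step $n$. Condition (iii) holds if $|u[n]|\ge u_0>0$ at least once in any $m$ consecutive steps, when $m+1$ steps are taken as the unit of time.

The features are the Pauli expectation values $\Tr(P\rho(t))$. They are estimated by repeating the evolution and measuring each qubit at the end of each run.

\section{Erasure representation}
\label{sec:erasure}

This section has two parts. Subsection~\ref{subsec:main} states the main theorem. Subsection~\ref{subsec:estimates} gives the estimates from which it follows.

\subsection{Independent erasures and islands}
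\label{subsec:main}

For $B\subseteq\Lambda$, let $E_B$ be the channel that replaces the qubits in $B$ by the maximally mixed state. We call it the \emph{erasure} of $B$. For $A\subseteq\Lambda$, let $L^A$ consist of the terms of Eq.~\eqref{eq:model} supported in $A$. Its propagator on $A$ over a given interval is $\Phi^A$, and we set
\begin{equation}
\Psi_A=\Phi^A\otimes E_{\Lambda\setminus A}.
\end{equation}
The full propagator is $\Phi=\Psi_\Lambda$.

Given an integer $R\ge r$, the \emph{blocks} are the nonempty sets $\Lambda\cap(R\mathbf v+\{0,\ldots,R-1\}^d)$, with index $\mathbf v\in\mathbb Z^d$. Two blocks are adjacent if their indices are at distance one. We identify a set of blocks with its union when it labels a map, while $|\cA|$ counts blocks. The connected components of a set of blocks are its \emph{islands}. For $0<p<1$ and a set $\cU$ of blocks, define
\begin{equation}
\Theta_\cU=\sum_{\cA\subseteq\cU}p^{-|\cA|}\bigl(1-p^{-1}\bigr)^{|\cU\setminus\cA|}\,\Psi_\cA .
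\label{eq:theta}
\end{equation}

A channel is \emph{entanglement breaking} if it consists of a measurement followed by a state preparation~\cite{hsr}.

\begin{theorem}[Dephasing as erasure]\label{thm:main}
For every $p\in(0,1)$ there exist integers $R,T_*$ and a number $\delta_*>0$, depending only on $p,d,r,J,\gamma,s$, with the following property. Consider admissible dynamics with $\delta\le\delta_*$ over an interval of length between $T_*$ and $2T_*$. Let the random set $\cU$ contain each block independently with probability $p$. Then
\begin{equation}
\Phi=\mathbb E\,\Theta_\cU,\qquad
\Theta_\cU=E_{\Lambda\setminus\cU}\otimes\bigotimes_{\Gamma}\hat\Theta_\Gamma ,
\label{eq:main}
\end{equation}
where $\Gamma$ runs over the islands of $\cU$. Each $\hat\Theta_\Gamma$ is an entanglement-breaking channel on $\Gamma$, determined by the terms of the generator inside $\Gamma$.
\end{theorem}

\begin{proof}
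See Appendix~\ref{app:main}.
\end{proof}

The identities in Eq.~\eqref{eq:main} are algebraic. The content of the theorem is that the alternating sum~\eqref{eq:theta} is a channel for islands of every size and shape.

Neither (ii) nor (iii) can be dropped. Without (iii), a diagonal Hamiltonian preserves every computational basis state. Without (ii), take $H=\sum_jX_j(I-Z_{k(j)})$, where $k(j)$ is a neighbor of $j$. The state with all $Z_j=1$ is then stationary. In both examples, with $\delta=0$, some state keeps $\langle Z_j\rangle=1$, whereas Eq.~\eqref{eq:main} forces $|\langle Z_j\rangle|\le p$.

\subsection{From dephasing to small island weights}
\label{subsec:estimates}

Let $\tau$ be the normalized trace. We use the norms $\|f\|_\alpha=(\tau|f|^\alpha)^{1/\alpha}$, the operator norm $\|f\|_\infty$, and the inner product $\langle f,g\rangle=\tau(f^*g)$. Pauli strings are orthonormal. For a linear map $M$ on operators, $M^\dagger$ is its adjoint and $\|M\|_{\alpha\to\beta}$ is its induced norm. The symbol $\kb fg$ denotes the map $x\mapsto\langle g,x\rangle f$.

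The maps $E_B$ are commuting orthogonal projections and contract all these norms. Put $q_B=1-E_B$ and $\cN=\sum_jq_j$, so that $\cN P=|P|P$. A telescoping sum gives
\begin{equation}
q_B\le\sum_{j\in B}q_j,\qquad
\|q_Bf\|_\infty\le\sum_{j\in B}\|q_jf\|_\infty .
\label{eq:telescope}
\end{equation}
Group the Hamiltonian and dephasing terms by their supports, so that $L=\sum_\xi(L_\xi+K_\xi)$. Each $L_\xi$ generates unital channels and satisfies $L_\xi=q_\xi L_\xi q_\xi$. A map on a cell is a combination of boundedly many maps $f\mapsto PfP'$. Hence $\|L_\xi\|_{\alpha\to\alpha}\le C$ and $\|K_\xi\|_{\alpha\to\alpha}\le C\delta$ on the whole lattice, for every $\alpha$.

In this subsection, $K_\xi$ may be any linear map on $\xi$ obeying the norm bound in (iv). The adjoint of an admissible propagator is then again admissible, with time reversed and $H$ replaced by $-H$. Every estimate therefore has an adjoint version.

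Dephasing does not damp strings of $Z$ operators. The first lemma shows that it does so after a change of coordinates on each qubit. This is a version of the modified norms of hypocoercivity~\cite{villani}, chosen as a tensor product so that locality is preserved.

\begin{lemma}[Dissipative frame]\label{lem:frame}
There is a constant $c_0>0$ with the following property. For every $A\subseteq\Lambda$ there are Lipschitz maps $S(t)=\bigotimes_{j\in A}S_j(t)$, equal to the identity at integer times, with $\|S_j^{\pm1}\|_{2\to2}\le C$, such that
\[
\tilde L:=S\Bigl(\sum_{\xi\subseteq A}L_\xi\Bigr)S^{-1}+\dot SS^{-1}=\sum_{\xi\subseteq A}\tilde L_\xi
\]
satisfies $\operatorname{Re}\langle f,\tilde Lf\rangle\le-c_0\langle f,\cN f\rangle$ for all operators $f$ on $A$ and almost all $t$. Here $\tilde L_\xi=q_\xi\tilde L_\xi q_\xi$ acts on $\xi$ and has norm at most $C$.
\end{lemma}

\begin{proof}
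See Appendix~\ref{app:frame}.
\end{proof}

Conditions (ii) and (iii) are used only here. If dephasing is replaced by the depolarizing terms $-\gamma_jq_j$, the lemma holds with $S=1$, and Theorem~\ref{thm:main} holds without these two conditions.

\begin{lemma}[Smoothing and local decay]\label{lem:smooth}
There is a constant $c\in(0,1/2]$ such that the following holds for every integer $T\ge1$, once $\delta$ is small enough in terms of $T$ and the constants. Let $\Psi_A$ be taken over $[0,T]$, and put $\omega=\exp(4e^{-cT}|A|)$, where $|A|$ counts sites.
\begin{enumerate}
\item[\textnormal{(i)}] $\|\Psi_A\|_{1\to2}\le\omega$ and $\|\Psi_A\|_{2\to\infty}\le\omega$.
\item[\textnormal{(ii)}] The singular values of $\Psi_A$ sum to at most $\omega$.
\item[\textnormal{(iii)}] If $B_1,\ldots,B_m\subseteq\Lambda$ have mutual distances greater than $2T+r$, then
\[
\|q_{B_1}\cdots q_{B_m}\Psi_A\|_{2\to2}\le\omega e^{-cTm}.
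\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

We next expand the propagator by inclusion and exclusion, in the spirit of Yarotsky's expansion for gapped systems~\cite{yarotsky}. For a set $\cS$ of blocks, let
\begin{equation}
M_\cS=\sum_{\cA\subseteq\cS}(-1)^{|\cS\setminus\cA|}\Psi_\cA,
\quad\text{so that}\quad
\Psi_\cA=\sum_{\cS\subseteq\cA}M_\cS .
\label{eq:mobius}
\end{equation}
For a block $b$, let $b^+$ be the set of sites within distance $R$ of $b$. A set $\cF$ of blocks is \emph{sparse} if its indices are congruent modulo $6$ in every coordinate. The sets $b^+$ with $b\in\cF$ then have mutual distances greater than $3R$. Their union is denoted by $\cF^+$.

The following Lieb--Robinson bound gains one small factor for each block of $\cF$. Product bounds of this type were proved for Hamiltonian dynamics by McDonough et al.~\cite{mcdonough}.

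\begin{lemma}[Simultaneous light cones]\label{lem:cones}
There is an integer constant $v\ge2$ such that the following holds for every integer $T\ge1$, with $R=rvT$ and $\delta$ small enough in terms of $T$ and the constants. If $M_\cS$ is taken over $[0,2T]$ and $\cF\subseteq\cS$ is sparse, then both $\|M_\cS E_{\cF^+}\|_{\infty\to\infty}$ and $\|E_{\cF^+}M_\cS\|_{1\to1}$ are at most $4^{|\cS|}e^{-T|\cF|}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cones}.
\end{proof}

We combine these estimates in the norm
\[
\|M\|_\pi=\min\Bigl\{\sum_i\|f_i\|_\infty\|g_i\|_\infty:\ M=\sum_i\kb{f_i}{g_i}\Bigr\}.
\]
Passing from the $1$-norm to the $\infty$-norm through decay in the $2$-norm is also the scheme of Ref.~\cite{nelson}. Lemma~\ref{lem:smooth}(ii) lets us reach the stronger norm $\|\cdot\|_\pi$, which is what yields positivity in Theorem~\ref{thm:main}.

\begin{proposition}[Small island weights]\label{prop:weights}
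Let $\eta>0$. There exist an integer $T$ and a number $\delta_0>0$, depending only on $\eta$ and the constants, such that for $R=rvT$ and $\delta\le\delta_0$ the maps over $[0,4T]$ satisfy $\|M_\cS\|_\pi\le\eta^{|\cS|}$ for every $\cS$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

\section{Echo states, memory, and signal}
\label{sec:memory}

From now on, put $D=3^d+1$ and $p_0=1/(eD^2)$. Let $R,T_*,\delta_*$ be given by Theorem~\ref{thm:main} for $p=p_0$. We write $\rho_B$ for the reduced state on $B$ and $d_{\mathrm{tr}}(\rho,\sigma)=\frac12\Tr|\rho-\sigma|$.

\begin{corollary}[Size-independent forgetting]\label{cor:memory}
Let $\Phi$ be the propagator of admissible dynamics with $\delta\le\delta_*$ over a time $t\ge T_*$. For all states $\rho,\sigma$, the following statements hold.
\begin{enumerate}
\item[\textnormal{(i)}] For every $B\subseteq\Lambda$,
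\[
d_{\mathrm{tr}}\bigl((\Phi\rho)_B,(\Phi\sigma)_B\bigr)\le|B|\,e^{-\lfloor t/T_*\rfloor}.
\]
\item[\textnormal{(ii)}] The channel $\Phi$ is entanglement breaking.
\item[\textnormal{(iii)}] Every Pauli string satisfies $|\Tr(P\,\Phi\rho)|\le p_0^{|P|/R^d}$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:memory}.
\end{proof}

By (i), every left-infinite admissible input determines a unique state, and a washout of length $O(\log(N/\varepsilon))$ reaches it within $\varepsilon$. The state is a uniform limit of functions of finitely many inputs, so it has fading memory whenever the encoding is continuous. The rate depends neither on $N$ nor on how small the amplitude damping is. By (ii), whatever the reservoir remembers for longer than $T_*$ passes through a classical record.

For positive damping, these bounds do not make the reservoir trivial.

\begin{proposition}[Size-independent signal]\label{prop:signal}
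Consider an admissible, time-independent XX chain with fields $h_j^xX_j+h_j^zZ_j$. Let its additional noise be uniform amplitude damping with $0<\sqrt2\,\gamma_{\mathrm{ad}}\le\delta_*$. Then its stationary state satisfies
\[
\frac1N\sum_jh_j^x\langle Y_j\rangle\ge\frac{1-p_0}{2}\,\gamma_{\mathrm{ad}} .
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:signal}.
\end{proof}

Thus the state stays a fixed distance from the maximally mixed state. With the bipolar encoding of Ref.~\cite{song}, one normalized linear readout separates the constant inputs $u$ and $-u$ by an amount independent of $N$.

\section{Classical simulation}
\label{sec:simulation}

Theorem~\ref{thm:main} gives a simple algorithm. Divide time into intervals, toss a coin for each block in each interval, and simulate only the surviving clusters that reach the measured qubits. We assume here that the coefficients are piecewise constant, with a fixed bound on the number of pieces per unit time, and that they can be queried to any required precision.

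\begin{theorem}[Polynomial-time sampling]\label{thm:sampling}
Consider such admissible dynamics with $\delta\le\delta_*$. Let $B\subseteq\Lambda$ be nonempty, let $0<\varepsilon\le1/2$, and put $k=\lceil\ln(2|B|/\varepsilon)\rceil$. Assume either that $t\ge T_*$ and $\rho(0)$ is a given product state, or that $t\ge kT_*$ and $\rho(0)$ is arbitrary.

Then a randomized classical algorithm outputs a state $\hat\rho$ on $B$, written as a tensor product of density matrices on at most $kR^d$ qubits each, with
\[
d_{\mathrm{tr}}\bigl(\mathbb E\hat\rho,\rho(t)_B\bigr)\le\varepsilon .
\]
It uses $(|B|/\varepsilon)^{O(1)}$ arithmetic operations and queries, independently of $N$ and $t$. The joint outcomes of arbitrary single-qubit measurements on $B$ can be sampled within total variation distance $\varepsilon$ at a cost of the same form.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sampling}.
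\end{proof}

Taking $B=\Lambda$ reproduces a complete run of the reservoir. An experiment with $n$ runs is reproduced by using accuracy $\varepsilon/n$ for each. Under the hypotheses of the theorem, any readout trained on these measurements therefore has a classical counterpart with polynomial overhead.

\section{Conclusion}
\label{sec:conclusion}

We have shown that dephasing at any fixed positive rate becomes independent erasure on large enough scales of length and time. This holds on lattices with bounded finite-range interactions, no conditional single flips, a persistent drive, and weak additional noise. In this regime, the mechanism that makes the reservoir forget uniformly in its size also rules out a superpolynomial advantage in sampling its output. The result applies equally to analog simulators and pulse sequences that satisfy Definition~\ref{def:adm}.

The theorem concerns scaling at fixed local parameters. We have not optimized the constants, and the proof gives a very small $\delta_*$ and a large exponent in the running time. It does not assess the four- and six-qubit experiments of Ref.~\cite{song}, nor does it exclude a polynomial advantage. Times below $T_*$, stronger damping, long-range couplings, and measurement feedback are also outside its scope.

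\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:frame}}
\label{app:frame}

\begin{proof}
It suffices to construct $S$ on $[0,1]$. For each $j\in A$, condition (iii) gives an interval $[t_1,t_2]$ and a unit vector $\mathbf e_j\in\mathbb R^2$ with $\int_{t_1}^{t_2}\mathbf e_j\cdot\mathbf h_j\,\mathrm dt\ge s$. Define
\begin{align*}
\theta_j(t)&=\min\{1,(8J/s)\dist(t,\mathbb R\setminus[t_1,t_2])\},\\
a_j&=\int_0^14\theta_j\,\mathbf e_j\cdot\mathbf h_j\,\mathrm dt,\\
\psi_j(t)&=\int_0^t(4\theta_j\,\mathbf e_j\cdot\mathbf h_j-a_j)\,\mathrm dt' .
\end{align*}
The two ramps of $\theta_j$ have total length at most $s/(4J)$, and $|\mathbf h_j|\le2J$. Hence $a_j\ge2s$. Both $\theta_j$ and $\psi_j$ vanish at $0$ and $1$, and they and their derivatives are bounded by $C$.

Put $V_j=e_j^xY_j-e_j^yX_j$. On the operator space of qubit $j$, define the self-adjoint maps
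\[
G_j=\kb{V_j}{Z_j}+\kb{Z_j}{V_j},\qquad F_j=\theta_jG_j+\psi_jq_j .
\]
Let $S_j=e^{\epsilon F_j}$, with $\epsilon\in(0,1]$ to be chosen. Since $G_j$ commutes with $q_j$, we have $\dot S_jS_j^{-1}=\epsilon\dot F_j$. Set $\tilde L_\xi=SL_\xi S^{-1}$, adding $\epsilon\dot F_j$ when $\xi=\{j\}$. Because $F_j=q_jF_jq_j$, these maps have the stated form.

Let $o_j$ be the projection onto strings whose flip set contains $j$. The dephasing term equals $-2\gamma_jo_j$, and $\mathcal H=-i[H^A,\cdot]$ is skew-adjoint, where $H^A$ is the part of $H$ supported in $A$. Write
\[
\mathsf n=\langle f,\cN f\rangle,\qquad
\mathsf o=\sum_j\langle f,o_jf\rangle .
\]
Expand each $SL_\xi S^{-1}$ to first order in $\epsilon$. The remainder has norm at most $C\epsilon^2$ and is unchanged by multiplication by $q_\xi$ on either side. The commutator $[F_j,o_j]$ is skew-adjoint and does not contribute to the real part. Equation~\eqref{eq:telescope} therefore gives
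\begin{equation}
\operatorname{Re}\langle f,\tilde Lf\rangle\le-2\gamma\mathsf o+\epsilon\sum_j\langle f,W_jf\rangle+C\epsilon^2\mathsf n,
\label{eq:firstorder}
\end{equation}
where $W_j=[F_j,\mathcal H]+\dot F_j$.

Let $B\subseteq A$ be the set of sites within distance $r$ of $j$. The map $W_j$ acts on $B$, has norm at most $C$, and satisfies $W_j=q_BW_jq_B$. We compute its compression by $\Pi=\prod_{i\in B}(1-o_i)$. Only strings $Q$ of $H^A$ whose support contains $j$ contribute. The map $\mathcal H_Q=-i[Q,\cdot]$ changes a flip set by its symmetric difference with the flip set of $Q$. The map $G_j$ changes it by $\{j\}$, and $q_j$ preserves it. This has three consequences.

First, $\Pi G_j\Pi=0$. Second, $\Pi\mathcal H_Q\Pi=0$, because either $Q$ changes the flip set in $B$, or $Q$ is diagonal and commutes with the range of $\Pi$. Thus $\Pi[q_j,\mathcal H_Q]\Pi=0$. Third, $\Pi[G_j,\mathcal H_Q]\Pi=0$ unless $Q$ has flip set $\{j\}$. By condition (ii), this leaves only the drive $\mathcal H_j=-i[h_j^xX_j+h_j^yY_j,\cdot]$. Since $\mathcal H_jZ_j=-2h_j^xY_j+2h_j^yX_j$,
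\[
\langle Z_j,[G_j,\mathcal H_j]Z_j\rangle
=2\langle V_j,\mathcal H_jZ_j\rangle=-4\,\mathbf e_j\cdot\mathbf h_j .
\]
It follows that
\[
\Pi W_j\Pi=(\dot\psi_j-4\theta_j\,\mathbf e_j\cdot\mathbf h_j)\,q_j\Pi=-a_jq_j\Pi .
\]

The map $W'=W_j+a_jq_j$ thus equals $(1-\Pi)W'+\Pi W'(1-\Pi)$. Together with $W'=q_BW'q_B$, this gives
\[
|\langle f,W'f\rangle|\le C\|q_Bf\|_2\|(1-\Pi)f\|_2 .
\]
Use $1-\Pi\le\sum_{i\in B}o_i$, sum over $j$, and apply the Cauchy--Schwarz inequality. Equation~\eqref{eq:firstorder} becomes
\begin{align*}
\operatorname{Re}\langle f,\tilde Lf\rangle
&\le-2\gamma\mathsf o-2s\epsilon\mathsf n+C\epsilon\sqrt{\mathsf n\mathsf o}+C\epsilon^2\mathsf n\\
&\le-(2s\epsilon-C\epsilon^2)\,\mathsf n .
\end{align*}
Choose $\epsilon\le s/C$ and put $c_0=s\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}
\label{app:smooth}

\begin{proof}
The map $\Psi_A$ is the contraction $E_{\Lambda\setminus A}$ followed by $\Phi^A$, and it has the same nonzero singular values as $\Phi^A$. We may therefore work on $A$.

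\emph{A weighted estimate.} Let $\varphi_t(P)$ be a real function of Pauli strings on $A$, Lipschitz in $t\in[0,T]$, with $\varphi_0=0$ and $\dot\varphi_t(P)\le|P|$. For strings $P,P'$ that agree outside a cell $\xi$, assume that $|\varphi_t(P)-\varphi_t(P')|\le\kappa T$. Assume also that this difference is at most $\kappa$ when neither string is the identity on $\xi$. Regard $\varphi_t$ as a diagonal map. We claim that, for a constant $\mu\in(0,1]$,
\begin{equation}
\|e^{\mu\varphi_T}\Phi^A\|_{2\to2}\le\exp(C\delta Te^{\kappa T}|A|).
\label{eq:weighted}
\end{equation}

If $\dot f=L^Af$, then $g=e^{\mu\varphi_t}Sf$ obeys
\[
\dot g=\mu\dot\varphi_tg+\sum_\xi e^{\mu\varphi_t}(\tilde L_\xi+SK_\xi S^{-1})e^{-\mu\varphi_t}g .
\]
In the Pauli basis, each summand is block diagonal, with blocks of dimension at most $4^\kappa$ labeled by the string outside $\xi$. The entries of $e^{\mu\varphi_t}\tilde L_\xi e^{-\mu\varphi_t}-\tilde L_\xi$ vanish unless both strings are nontrivial on $\xi$, and then they are at most $C\mu$ in modulus. Its quadratic form is thus bounded by $C\mu\langle g,q_\xi g\rangle$. The conjugated $K_\xi$ has norm at most $C\delta e^{\kappa T}$. Lemma~\ref{lem:frame} yields
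\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|g\|_2^2\le(C\mu-c_0)\langle g,\cN g\rangle+C\delta e^{\kappa T}|A|\,\|g\|_2^2 .
\]
Choose $\mu\le c_0/C$. Since $S(0)=S(T)=1$, Eq.~\eqref{eq:weighted} follows.

Apply it on one unit interval with $\varphi_t(P)=t|P|$. Each unit-time propagator factorizes as
\begin{equation}
\Phi_k=e^{-\mu\cN}U_k,\qquad\|U_k\|_{2\to2}\le\sigma:=e^{C\delta|A|}.
\label{eq:factor}
\end{equation}
We also have $\|\Phi_k\|_{1\to1}\le\sigma$ by Duhamel's formula, because the evolution without the $K_\xi$ is a channel. Put
\[
\alpha=1+e^{2\mu},\quad\beta=2(1-1/\alpha)>1,
\]
and $c=\min\{\mu,\ln\beta,1/2\}$. Take $\delta$ so small that both $\sigma^T$ and the right side of Eq.~\eqref{eq:weighted} are at most $\exp(e^{-cT}|A|)$.

\emph{Proof of (i).} Qubit hypercontractivity states that $\|e^{-\mu\cN}\|_{2\to\alpha}\le1$ for this $\alpha$ and any number of qubits~\cite{montanaro,king}. It extends from Hermitian to arbitrary operators because the map is completely positive~\cite{watrous}. Hence $\|\Phi_k\|_{2\to\alpha}\le\sigma$.

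Define $\alpha_k$ by $1-1/\alpha_k=\beta^{k-T}/2$ for $0\le k\le T$. Riesz--Thorin interpolation for Schatten norms, between the $1\to1$ and $2\to\alpha$ bounds, gives $\|\Phi_k\|_{\alpha_{k-1}\to\alpha_k}\le\sigma$. Moreover, $\alpha_T=2$ and $\|f\|_{\alpha_0}\le2^{|A|(1-1/\alpha_0)}\|f\|_1$. Therefore
\[
\|\Phi^A\|_{1\to2}\le\sigma^T\exp(\beta^{-T}|A|)\le\omega .
\]
The $2\to\infty$ bound is the adjoint version.

\emph{Proof of (ii).} Apply H\"older's inequality, with all Schatten exponents equal to $T$, to the product of the $T$ maps in Eq.~\eqref{eq:factor}. The singular values of $\Phi^A$ sum to at most
\[
\sigma^T\sum_Pe^{-\mu T|P|}=\sigma^T(1+3e^{-\mu T})^{|A|}\le\omega .
\]

\emph{Proof of (iii).} Take $\varphi_t(I)=0$ and otherwise
\[
\varphi_t(P)=\sum_{i=1}^m\max\{0,\,t-\dist(\supp P,B_i)\}.
\]
The $T$-neighborhoods of the $B_i$ are disjoint, so $\dot\varphi_t(P)\le|P|$. A cell meets at most one of them. Changing $P$ on a cell therefore changes at most one summand, by at most $T$. If both strings are nontrivial on the cell, the change is at most $r\le\kappa$. Thus Eq.~\eqref{eq:weighted} applies. Finally, $\varphi_T=mT$ on every string whose support meets all the $B_i$.
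\end{proof}

\subsection{Proof of Lemma~\ref{lem:cones}}
\label{app:cones}

\begin{proof}
By taking adjoints, it suffices to prove the $\infty\to\infty$ bound. The map $M_\cS$ is a signed sum, over $\cA\subseteq\cS\setminus\cF$, of the maps
\[
\Delta_\cA=\sum_{\cG\subseteq\cF}(-1)^{|\cF\setminus\cG|}\Psi_{\cA\cup\cG}.
\]
It is thus enough to show $\|\Delta_\cA E_{\cF^+}f\|_\infty\le2^{|\cS|}e^{-T|\cF|}$ whenever $\|f\|_\infty\le1$.

For $z\in[0,1]^\cF$, let
\[
L_z=L^\cA+\sum_{b\in\cF}z_b\bigl(L^{\cA\cup\{b\}}-L^\cA\bigr).
\]
No cell meets two blocks of $\cF$, so $L_z=L^{\cA\cup\cG}$ when $z$ is the indicator of $\cG$. Let $f_t(z)$ solve $\dot f_t=L_zf_t$ with $f_0=E_{\Lambda\setminus\cA}E_{\cF^+}f$. Writing $\partial_b=\partial/\partial z_b$, we have
\begin{equation}
\Delta_\cA E_{\cF^+}f=\int_{[0,1]^\cF}\Bigl(\prod_{b\in\cF}\partial_b\Bigr)f_{2T}(z)\,\mathrm dz .
\label{eq:integral}
\end{equation}
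Without the $K_\xi$, the generator $L_z$ gives unital channels. Its propagator over a time $t$ thus has $\infty\to\infty$ norm at most $e^{\lambda t}$, where $\lambda=C\delta R^d|\cS|$.

Put $\ell=vT$, so that $R=r\ell$. To each $b\in\cF$ we attach a \emph{probe} $D_b$ with a level in $\{0,\ldots,\ell\}$. The probe of level $0$ is $\partial_b$. For $0<k<\ell$, the probes of level $k$ are the $q_j$ with $\dist(j,b)\le kr$. The probe of level $\ell$ is the identity.

The commutator $[D_b,L_z]$ acts inside $b^+$ and depends on $z$ only through $z_b$. It therefore commutes with the probes of all other blocks. Consequently,
\begin{equation}
\Bigl(\frac{\mathrm d}{\mathrm dt}-L_z\Bigr)\prod_bD_bf_t=\sum_b[D_b,L_z]\prod_{b'\ne b}D_{b'}f_t .
\label{eq:hierarchy}
\end{equation}
From $L_\xi=L_\xi q_\xi$ and Eq.~\eqref{eq:telescope}, we obtain, in the norm $\|\cdot\|_\infty$,
\begin{align*}
\|[\partial_b,L_z]g\|&\le CR^d\Bigl(\max_{\dist(i,b)\le r}\|q_ig\|+\delta\|g\|\Bigr),\\
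\|[q_j,L_z]g\|&\le C\Bigl(\max_{\dist(i,j)\le r}\|q_ig\|+\delta\|g\|\Bigr).
\end{align*}
At level $\ell-1$ we further use $\|q_ig\|\le2\|g\|$. Each term of Eq.~\eqref{eq:hierarchy} thus raises one level, either by one or, with a factor $\delta$, directly to $\ell$.

Record these coefficients in a nonnegative, strictly upper triangular matrix $\mathsf M$ indexed by the levels. For $\delta=0$, its nonzero entries are $\mathsf M_{01}=CR^d$ and $\mathsf M_{k,k+1}=C$ for $0<k<\ell$. For $\delta>0$, we add $\delta\mathsf M_{k,k+1}$ to the entry $(k,\ell)$ for each $k<\ell$. Here $C$ does not depend on $v$ or $T$.

Fix $z$. For a vector $\mathbf k$ of levels, let $y_{\mathbf k}(t)$ be the maximum of $e^{-\lambda t}\|\prod_bD_bf_t\|_\infty$ over probes with these levels. The operator $f_0$ is independent of $z$ and trivial on $\cF^+$. Hence $y_{\mathbf k}(0)=0$ unless all levels equal $\ell$, in which case $y_{\mathbf k}(0)\le1$. Duhamel's formula gives, entrywise,
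\[
y(t)\le y(0)+\int_0^t\sum_{b\in\cF}\mathsf M^{(b)}y(t')\,\mathrm dt',
\]
where $\mathsf M^{(b)}$ acts on the level of $b$. Iteration yields $y(t)\le(e^{t\mathsf M})^{\otimes|\cF|}y(0)$, and so
\[
y_{\mathbf 0}(2T)\le\bigl[(e^{2T\mathsf M})_{0\ell}\bigr]^{|\cF|}.
\]
For $\delta=0$, the bracket equals
\[
R^d\frac{(2CT)^\ell}{\ell!}\le(rvT)^d\Bigl(\frac{2eC}{v}\Bigr)^{vT}.
\]
This is at most $e^{-T}/2$ for all $T\ge1$ if $v$ is a large enough constant. By continuity, the bracket is at most $e^{-T}$ for small $\delta$. Decrease $\delta$ so that $e^{2\lambda T}\le2^{|\cS|}$ as well. Both conditions on $\delta$ involve only $T$ and the constants. Equation~\eqref{eq:integral} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}
\label{app:weights}

\begin{proof}
Since $M_\emptyset=\kb II$, we may assume $n=|\cS|\ge1$. Take $T$ so large that $\exp(4e^{-cT}R^d)\le2$, and take $\delta$ small enough for Lemmas~\ref{lem:smooth} and~\ref{lem:cones}. Then $\omega\le2^n$ for every $\cA\subseteq\cS$.

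One prime denotes maps over $[0,2T]$, and two primes denote maps over $[2T,4T]$. Each half consists of two intervals of length $T$. By Lemma~\ref{lem:smooth}(i), $\|\Psi'_\cA\|_{1\to\infty}\le4^n$. Thus, for $\cS'\subseteq\cS$,
\begin{equation}
\|M'_{\cS'}\|_{1\to\infty}\le8^n .
\label{eq:crude}
\end{equation}
If a map $U$ has singular values $s_i$, its singular value decomposition gives
\[
\|O_2UO_1\|_\pi\le\|O_2\|_{2\to\infty}\|O_1\|_{1\to2}\sum_is_i ,
\]
because $\|O_1^\dagger\|_{2\to\infty}=\|O_1\|_{1\to2}$. Apply this with $O_2U=\Psi''_\cA$ and use Lemma~\ref{lem:smooth}(i) and (ii). Summing over $\cA$, we find that for $\cS''\subseteq\cS$ and every map $O$,
\begin{equation}
\|M''_{\cS''}O\|_\pi\le8^n\|O\|_{1\to2}.
\label{eq:upgrade}
\end{equation}

Choose a sparse set $\cS_0\subseteq\cS$ with $|\cS_0|\ge n/6^d$. For $\cQ\subseteq\cS_0$, put
\[
\Pi_\cQ=\prod_{b\in\cQ}q_{b^+}\prod_{b\in\cS_0\setminus\cQ}E_{b^+}.
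\]
These orthogonal projections sum to the identity. Since $\Psi_\cA=\Psi''_\cA\Psi'_\cA$, Eq.~\eqref{eq:mobius} gives
\begin{equation}
M_\cS=\sum_{\cS'\cup\cS''=\cS}\ \sum_{\cQ\subseteq\cS_0}M''_{\cS''}\Pi_\cQ M'_{\cS'} .
\label{eq:leibniz}
\end{equation}
There are at most $6^n$ terms. In each term, $\cS_0$ is covered by the three sets
\[
\cQ,\quad\cF'=(\cS_0\setminus\cQ)\cap\cS',\quad\cF''=(\cS_0\setminus\cQ)\cap\cS'' .
\]
One of them has at least $m=n/(3\cdot6^d)$ blocks.

Suppose first that $|\cQ|\ge m$. The sets $b^+$ have mutual distances greater than $3R\ge2T+r$. Use Lemma~\ref{lem:smooth}(i) on $[0,T]$ and Lemma~\ref{lem:smooth}(iii) on $[T,2T]$. This gives $\|\Pi_\cQ\Psi'_\cA\|_{1\to2}\le4^ne^{-cTm}$, and hence
\begin{equation}
\|\Pi_\cQ M'_{\cS'}\|_{1\to2}\le8^ne^{-cTm}.
\label{eq:half}
\end{equation}

Suppose next that $|\cF'|\ge m$, and put $O=E_{(\cF')^+}M'_{\cS'}$. Then $\Pi_\cQ M'_{\cS'}=\Pi_\cQ O$. Lemma~\ref{lem:cones} gives $\|O\|_{1\to1}\le4^ne^{-Tm}$, and Eq.~\eqref{eq:crude} gives $\|O\|_{1\to\infty}\le8^n$. Since $\|g\|_2^2\le\|g\|_1\|g\|_\infty$ and $c\le1/2$, Eq.~\eqref{eq:half} holds again.

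In both cases, Eq.~\eqref{eq:upgrade} bounds the $\pi$-norm of the term by $64^ne^{-cTm}$. If $|\cF''|\ge m$, take the adjoint of the term. This preserves its $\pi$-norm and exchanges the two halves, so the second case applies.

Summing Eq.~\eqref{eq:leibniz}, we obtain
\[
\|M_\cS\|_\pi\le\bigl(384\,e^{-cT/(3\cdot6^d)}\bigr)^n .
\]
Choose $T$ so that the bracket is at most $\eta$, and then choose $\delta_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
In a graph of degree at most $D=3^d+1$, at most $D^{2k}$ connected sets of size $k$ contain a given vertex. Indeed, each is the range of a walk of length $2(k-1)$ around a spanning tree. Put
\[
\eta=\frac{p}{3D^2\,2^{3^d}} .
\]
Apply Proposition~\ref{prop:weights} with $2J$ in place of $J$, and set $T_*=4T$ and $\delta_*=\delta_0/2$. An interval of length in $[T_*,2T_*]$ can be rescaled to $[0,4T]$. The rescaled dynamics is admissible with parameters $2J,\gamma,s,2\delta$. Hence $\|M_\cS\|_\pi\le\eta^{|\cS|}$ on the given interval.

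\emph{Algebraic identities.} Substituting Eq.~\eqref{eq:mobius} and using the binomial theorem shows that
\begin{equation}
\Theta_\cU=\sum_{\cS\subseteq\cU}p^{-|\cS|}M_\cS .
\label{eq:thetaM}
\end{equation}
Since $\Pr(\cS\subseteq\cU)=p^{|\cS|}$, we get $\mathbb E\Theta_\cU=\sum_\cS M_\cS=\Phi$. Every $\Psi_\cA$ preserves the trace, so $\tau\circ M_\cS=0$ for $\cS\ne\emptyset$. Thus $\Theta_\cU$ preserves the trace.

Write $M_\cS=\hat M_\cS\otimes E_{\Lambda\setminus\cS}$ and $\Theta_\cU=\hat\Theta_\cU\otimes E_{\Lambda\setminus\cU}$. Because $R\ge r$, no cell meets two nonadjacent blocks. So $\Phi^\cA$ is a tensor product over the islands of $\cA$. By Eqs.~\eqref{eq:mobius} and~\eqref{eq:thetaM}, the maps $\hat M_\cS$ and $\hat\Theta_\cU$ also factorize over islands. This proves Eq.~\eqref{eq:main}.

\emph{An order on maps.} Write $M\succeq0$ if $M=\sum_i\kb{f_i}{g_i}$ with all $f_i,g_i$ positive semidefinite. These maps form a convex cone that is closed under tensor products. Its trace-preserving elements are the entanglement-breaking channels~\cite{hsr}. Taking partial traces of $f_i$ and $g_i$ shows that $M\otimes E_B\succeq0$ implies $M\succeq0$. It remains to prove $\Theta_\cU\succeq0$.

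Take a decomposition $M_\Gamma=\sum_i\kb{f_i}{g_i}$ attaining the $\pi$-norm. After applying $E_{\Lambda\setminus\Gamma}$, we may assume that all its operators are supported in $\Gamma$. Since $M_\Gamma$ preserves Hermiticity, it also equals
\[
\sum_i\bigl(\kb{\operatorname{Re}f_i}{\operatorname{Re}g_i}+\kb{\operatorname{Im}f_i}{\operatorname{Im}g_i}\bigr),
\]
where $f=\operatorname{Re}f+i\operatorname{Im}f$ with both parts Hermitian. Thus $\hat M_\Gamma$ is a nonnegative combination, of total weight at most $2\eta^{|\Gamma|}$, of maps $\kb fg$ with $f,g$ Hermitian contractions. For each of them,
\[
E_\Gamma+\kb fg=\tfrac12\kb{I+f}{I+g}+\tfrac12\kb{I-f}{I-g}\succeq0 .
\]
We conclude that
\begin{equation}
\hat M_\Gamma\succeq-2\eta^{|\Gamma|}E_\Gamma .
\label{eq:order}
\end{equation}

\emph{Positivity.} We carry out the standard induction for polymer models~\cite{scott} in this cone. A related passage from an expansion to separability was found for high-temperature Gibbs states by Bakshi et al.~\cite{bakshi}. The claim is that
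\begin{equation}
\Theta_\cU\succeq\tfrac12\Theta_{\cU\setminus\{b\}}\succeq0\qquad\text{for all }b\in\cU .
\label{eq:induction}
\end{equation}
We have $\Theta_\emptyset=E_\Lambda\succeq0$. Assume the claim for all proper subsets of $\cU$.

Let $\bar\Gamma$ consist of $\Gamma$ and its adjacent blocks, so that $|\bar\Gamma|\le3^d|\Gamma|$. Sort the sets $\cS\ni b$ in Eq.~\eqref{eq:thetaM} by the island containing $b$:
\[
\Theta_\cU=\Theta_{\cU\setminus\{b\}}+\sum_\Gamma p^{-|\Gamma|}\hat M_\Gamma\otimes\hat\Theta_{\cU\setminus\bar\Gamma}\otimes E .
\]
Here $\Gamma\subseteq\cU$ is connected and contains $b$, and $E$ erases all remaining sites. By Eq.~\eqref{eq:order} and the induction hypothesis, the term indexed by $\Gamma$ is bounded below by $-2(\eta/p)^{|\Gamma|}\Theta_{\cU\setminus\bar\Gamma}$. Removing blocks one at a time, the hypothesis also gives
\[
2^{|\bar\Gamma|-1}\Theta_{\cU\setminus\{b\}}\succeq\Theta_{\cU\setminus\bar\Gamma}.
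\]
Therefore
\[
\Theta_\cU\succeq\Bigl(1-\sum_{k\ge1}\bigl(D^22^{3^d}\eta/p\bigr)^k\Bigr)\Theta_{\cU\setminus\{b\}} .
\]
The series equals $\sum_{k\ge1}3^{-k}=1/2$, which proves Eq.~\eqref{eq:induction}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:memory}}
\label{app:memory}

\begin{proof}
Divide the interval into $m=\lfloor t/T_*\rfloor$ equal parts. Their length lies in $[T_*,2T_*]$. By Theorem~\ref{thm:main},
\begin{equation}
\Phi=\mathbb E\bigl[\Theta^{(m)}_{\cU_m}\cdots\Theta^{(1)}_{\cU_1}\bigr],
\label{eq:layers}
\end{equation}
with independent sets $\cU_1,\ldots,\cU_m$. Compositions and mixtures of entanglement-breaking channels are entanglement breaking, which proves (ii). A string $P$ meets at least $|P|/R^d$ blocks, and its expectation value vanishes unless all of them belong to $\cU_m$. This proves (iii).

Consider the graph with vertices $(b,i)$, where $1\le i\le m$. Join $(b,i)$ to $(b,i\pm1)$, and to $(b',i)$ when $b'$ is adjacent to $b$. Its degree is at most $D$. Call $(b,i)$ open if $b\in\cU_i$, and call the connected components of the open vertices \emph{clusters}. A cluster with at least $k$ vertices contains a connected set of exactly $k$ vertices through each of its vertices. Hence, for every vertex $x$,
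\begin{equation}
\Pr(x\text{ is in a cluster of size}\ge k)\le(D^2p_0)^k=e^{-k}.
\label{eq:tail}
\end{equation}

Fix the sets $\cU_i$ and regard the product in Eq.~\eqref{eq:layers} as a circuit. An erasure discards its input and prepares a new state, so it cuts the wire of its block. Island channels joined by an uncut wire belong to the same cluster. The circuit is therefore a tensor product over clusters. Each cluster is a channel from its blocks in layer $1$ to its blocks in layer $m$, where either set may be empty. All other inputs are discarded, and all other outputs are maximally mixed.

The output on $B$ is thus independent of the initial state unless a cluster joins layer $1$ to a block meeting $B$ in layer $m$. Such a cluster has at least $m$ vertices. By Eq.~\eqref{eq:tail}, this happens with probability at most $|B|e^{-m}$, proving (i).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:signal}}
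\label{app:signal}

\begin{proof}
The XX couplings, the $Z$ fields, and the dephasing conserve $\sum_jZ_j$. Stationarity therefore gives
\[
0=2\sum_jh_j^x\langle Y_j\rangle-\gamma_{\mathrm{ad}}\sum_j\bigl(1+\langle Z_j\rangle\bigr).
\]
The stationary state is fixed by the channel in Eq.~\eqref{eq:main}, which erases site $j$ with probability $1-p_0$. Hence $|\langle Z_j\rangle|\le p_0$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampling}}
\label{app:sampling}

\begin{proof}
Use the graph of Appendix~\ref{app:memory}. Explore the clusters of the vertices $(b,m)$ for which $b$ meets $B$, tossing the coin of a vertex when it is first examined. If a cluster reaches $k$ vertices, output the maximally mixed state. By Eq.~\eqref{eq:tail}, this happens with probability at most $|B|e^{-k}\le\varepsilon/2$.

Otherwise, there are at most $|B|$ relevant clusters, each with fewer than $k$ vertices. If $t\ge kT_*$, then $m\ge k$, so none of them reaches layer $1$ and the initial state is not needed. If the initial state is a product, each cluster receives its own product input. In either case, the conditional state on $B$ is the tensor product of the reduced outputs of these clusters and of maximally mixed qubits.

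Each cluster is a circuit of fewer than $k$ island channels on at most $kR^d$ qubits. By Eq.~\eqref{eq:theta}, an island channel is a combination of at most $2^k$ propagators, with coefficients bounded by $p_0^{-k}$. Each propagator is a product of $O(k)$ exponentials of matrices of dimension at most $4^{kR^d}$ and norm $O(k)$. Standard matrix arithmetic therefore computes the output of a cluster, rounded to a density matrix, within trace distance $\varepsilon/(2|B|)$ using $e^{O(k)}$ operations.

Let $\hat\rho$ be the tensor product of these outputs and the maximally mixed qubits. The numerical error is at most $\varepsilon/2$. Equation~\eqref{eq:layers} then gives $d_{\mathrm{tr}}(\mathbb E\hat\rho,\rho(t)_B)\le\varepsilon$, at a total cost of $|B|e^{O(k)}=(|B|/\varepsilon)^{O(1)}$. Single-qubit measurements are sampled separately in each factor, and measurement does not increase the trace distance.
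\end{proof}

\end{document}
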